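# OPTIMAL SVD COMPLEXITY OF SPECTRAL-ENTRYWISE METHODS FOR RECOVERING LOW-RANK AND SPARSE COMPONENTS OF MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual algorithms for convex low-rank and sparse recovery alternate entrywise operations with singular value decompositions (SVDs). This paper studies how many SVDs such a method needs. The method starts from the data and may use arbitrary spectral functions, matrix products and position-independent entrywise rules, all tailored to the instance.

Let the order $n$ be a power of four, let the $l_1$ weight be $1/\sqrt n$, and let the low-rank solution have Frobenius norm at most $R$. For $1\le t\le 2^{-11}\sqrt n$, the best worst-case objective error after $t$ rounds of SVDs is shown to have the exact order $\min\{\sqrt nR/t,\ \gamma R^2/t^2\}$, where $\gamma$ is an explicit inverse noise level. In this range, the averaged alternating splitting augmented Lagrangian method is therefore optimal for noiseless data, up to a constant. The hard instances are fully observed, incoherent and well conditioned, and the convex model recovers them exactly. With missing entries, order $n$ rounds can be necessary even for constant relative accuracy in the solution. With tailored rules, $2n$ rounds always suffice.

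**Key words.** Matrix recovery, robust principal component analysis, alternating direction method, lower complexity bound, Weisfeiler–Leman refinement.

**AMS subject classifications.** 90C25, 90C60, 90C22, 68Q17

## 1. Introduction.

Splitting a data matrix into a low-rank part and a sparse part is the computational core of robust principal component analysis [5, 6]. For incomplete and noisy observations, Tao and Yuan [17] proposed the model

$$\min_{A,E}\ \|A\|_*+\tau\|E\|_1\quad\text{s.t.}\quad\|P_\Omega(C-A-E)\|_F\le\delta \tag{1.1}$$

and its regularized least squares version

$$\min_{A,E}\ \|A\|_*+\tau\|E\|_1+\frac1{2\mu}\|P_\Omega(C-A-E)\|_F^2. \tag{1.2}$$

Here $C\in\mathbb R^{n\times n}$, the operator $P_\Omega$ keeps the observed entries, $\delta\ge0$ and $\tau,\mu>0$. The customary weight is $\tau=1/\sqrt n$.

They solved these models by the alternating splitting augmented Lagrangian method (ASALM) and two relatives, VASALM and PSALM. Like many other algorithms for this task [1, 2, 11, 12], these alternate entrywise shrinkage with singular value shrinkage. Their cost is measured by the number of SVDs. The premise of this approach is that the structure of the model can be exploited, and it is natural to ask how much can be gained in this way.

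The general upper bounds are $O(1/t)$ for alternating direction methods [9] and $O(1/t^2)$ for accelerated methods applied to (1.2) [3]. Linear convergence is known under further assumptions, for example when the low-rank part is incoherent of rank $r$ and a fraction $O(1/r)$ of each row and column is corrupted [14].

The general lower bounds [13, 15, 18] let an adversary choose the convex functions or the linear coupling. In (1.1) both norms are fixed, the coupling is the identity, and the algorithm sees all the data. Those bounds therefore leave open whether adaptive penalties, reweighting, nonconvex thresholds or learned shrinkage rules could give a better rate.

We answer this question for the class of *spectral-entrywise methods*, defined in Section 2, which allows all these devices. Put

$$\gamma=\tau n/\delta\ \text{ for (1.1)},\qquad \gamma=1/\mu\ \text{ for (1.2)}, \tag{1.3}$$

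with $\gamma=\infty$ if $\delta=0$. There are two main results.

* **The optimal rate (Theorem 5.5).** Let $n$ be a power of four, $\tau=1/\sqrt n$ and $1\le t\le2^{-11}\sqrt n$. Over instances having a solution with $\|A^*\|_F\le R$, the best worst-case objective error after $t$ rounds has the exact order
$$\min\Big\{\frac{\sqrt nR}{t},\ \frac{\gamma R^2}{t^2}\Big\}.$$
For $\delta=0$ it is attained by averaged ASALM. The hard instances have rank $n/256$, condition number $3$, constant leverage scores and at most $n/256$ outliers per row and column. The convex model recovers them exactly, yet after $t$ rounds every method in the class has relative error above $0.3$.

* **The number of rounds needed to finish (Theorems 4.3 and 6.3).** Let $\delta=0$ and allow missing entries. For every $r$ divisible by four, and suitable $n$ and $\tau$, an exactly recoverable incoherent matrix of rank $r$ can require $r/8$ rounds. If $n$ is a large power of four and $\tau\ge1/\sqrt n$, then $n/4096$ rounds can be required to come close to any minimizer. With rules tailored to the instance, $2n$ rounds always produce a minimizer.

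These are worst-case statements. The outliers, missing entries and noise in the examples are structured rather than random.

The proofs combine ideas from several sources. The closure process of Section 2 is the walk refinement of Lichter, Ponomarenko and Schweitzer [10], a form of Weisfeiler–Leman refinement. Building on the parity gadgets of [4, 8], they showed that its worst-case stabilization time is linear. The use of a chain along which information advances one step per iteration comes from the classical lower bounds in [13]. Our basis matrices are Walsh versions of the Dirac combs in [7].

Slow stabilization alone does not make an optimization problem hard, because a minimizer may be available long before stabilization. The main work here is to construct slow chains that carry a constant share of the minimizer and are costly to break.

Section 2 defines the class of methods and records optimality conditions. Section 3 introduces a basis in which both kinds of operations can be followed. Section 4 gives the upper bounds. Section 5 proves the matching lower bound, and Section 6 treats missing entries. Section 7 concludes.

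## 2. Preliminaries.

We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\mathcal D_\alpha$ for soft thresholding of the singular values at level $\alpha$.

**2.1. The class of methods.** Let $\mathcal X$ be a set of $n\times n$ matrices. We associate two linear spaces with it.

* $\operatorname{ent}(\mathcal X)$ consists of all matrices with entries $\psi(X^1_{ij},\dots,X^s_{ij})$, where $X^1,\dots,X^s\in\mathcal X$ and $\psi$ is any real function.
* $\operatorname{alg}(\mathcal X)$ is the span of $I$ and all finite products of members of $\mathcal X$ and their transposes.

DEFINITION 2.1. *Let $\mathbf 1_\Omega$ be the indicator matrix of $\Omega$, and set*

$$\mathcal R_0=\operatorname{ent}\{I,\mathbf 1_\Omega,P_\Omega(C)\},\qquad \mathcal R_{t+1}=\operatorname{ent}(\operatorname{alg}(\mathcal R_t)).$$

*A spectral-entrywise method with $t$ rounds is any method whose output lies in $\mathcal R_t$.*

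If $X=U\Sigma V^T$ is a compact SVD and $f$ is any function, then $Uf(\Sigma)V^T=Xp(X^TX)$ for an interpolating polynomial $p$. One round thus permits any number of singular value thresholdings, products and inversions of the available matrices. Entrywise operations, including linear combinations, are free.

All functions and scalars may depend on the whole instance. In particular, $t$ iterations of ASALM, VASALM or PSALM from zero stay in $\mathcal R_t$, whatever rule selects the penalties and step sizes.

The restriction is that the method does not break symmetries of the data. Random starting points, random sketches, rules that use the indices $(i,j)$, and truncations that split a multiple singular value are not covered. This restriction plays the role of the linear span assumption in [13].

**2.2. Optimality.** Minimizing over $E$ turns either model into

$$F^*=\min_A F(A),\qquad F(A)=\|A\|_*+\varphi(A).$$

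Every feasible pair $(A,E)$ has objective value at least $F(A)$. The formula for the conjugate of an infimal convolution gives

$$\varphi(A)=\max_{\Lambda\in\mathbf B}\ \langle\Lambda,C-A\rangle-\pi(\Lambda),\qquad \mathbf B=\{\Lambda:\ \Lambda=P_\Omega(\Lambda),\ \|\Lambda\|_\infty\le\tau\}. \tag{2.1}$$

Here $\pi(\Lambda)=\delta\|\Lambda\|_F$ for (1.1), and $\pi(\Lambda)=\frac\mu2\|\Lambda\|_F^2$ for (1.2). Let $J(\Lambda)=\langle\Lambda,C\rangle-\pi(\Lambda)$.

The lower bounds will come from two multipliers whose difference is orthogonal to everything the method can compute.

LEMMA 2.2. *If $\|\Lambda\|_2\le1$, $\Lambda'\in\mathbf B$ and $\langle\Lambda-\Lambda',A\rangle=0$, then $F(A)\ge J(\Lambda')$.*

*Proof.* Add $\|A\|_*\ge\langle\Lambda,A\rangle$ to the bound given by $\Lambda'$ in (2.1). □

LEMMA 2.3. *Let $0\ne\Lambda\in\mathbf B$ and $\|\Lambda\|_2\le1$. For (1.1), put $\mu=\delta/\|\Lambda\|_F$. Suppose that some pair $(A,E)$ satisfies*

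$$\langle\Lambda,A\rangle=\|A\|_*,\qquad\langle\Lambda,E\rangle=\tau\|E\|_1,\qquad P_\Omega(C-A-E)=\mu\Lambda. \tag{2.2}$$

*Then $F^*=J(\Lambda)$, and the optimal pairs are exactly those satisfying (2.2). For each of them:*

1. *the column and row spaces of $A$ lie in the singular subspaces of $\Lambda$ for the singular value $1$;*
2. *$\Lambda^TA$ is symmetric;*
3. *$E_{ij}=0$ wherever $|\Lambda_{ij}|<\tau$.*

*Proof.* Let $Z=P_\Omega(C-A-E)$. The objective of a feasible pair exceeds $J(\Lambda)$ by the sum of three nonnegative terms. The first two are $\|A\|_*-\langle\Lambda,A\rangle$ and $\tau\|E\|_1-\langle\Lambda,E\rangle$. The third is $\delta\|\Lambda\|_F-\langle\Lambda,Z\rangle$ for (1.1), and $\|Z-\mu\Lambda\|_F^2/(2\mu)$ for (1.2). All three vanish exactly under (2.2).

For a compact SVD $A=U\Sigma V^T$, the first equality in (2.2) forces $\Lambda V=U$ and $\Lambda^TU=V$. This gives assertions 1 and 2. The second equality gives assertion 3. □

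## 3. Reformulation in a Walsh basis.

Let $\mathbb V$ be a vector space over $\mathbb F_2$ with $N$ elements and a fixed basis. For $x\in\mathbb V$, define

$$\chi_x(g)=(-1)^{x\cdot g},\qquad \Pi_x=\frac1N\chi_x\chi_x^T.$$

The $\Pi_x$ are mutually orthogonal rank-one projections with sum $I$. The $(g,g')$ entry of $\Pi_x$ is $\chi_x(g+g')/N$.

For a finite index set $\mathcal I$, the matrices $e_ae_b^T\otimes\Pi_x$ with $a,b\in\mathcal I$ and $x\in\mathbb V$ are orthonormal. For $K\subseteq\mathcal I\times\mathcal I\times\mathbb V$, let $\mathcal M(K)$ be the span of those with $(a,b,x)\in K$.

LEMMA 3.1.

1. *If $\{x:(a,b,x)\in K\}$ is a subspace for every $(a,b)$, then $\operatorname{ent}(\mathcal M(K))=\mathcal M(K)$.*
2. *If $\{(a,b):(a,b,x)\in K\}$ is an equivalence relation on $\mathcal I$ for every $x$, then $\operatorname{alg}(\mathcal M(K))=\mathcal M(K)$.*

*Proof.* For a subspace $S$, the span of $\{\Pi_x:x\in S\}$ consists of the matrices whose $(g,g')$ entry depends only on the coset $g+g'+S^\perp$. Entrywise operations preserve this property in each block. This proves assertion 1.

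In case 2, the space contains $I$ by reflexivity and is closed under transposition by symmetry. It is closed under products by transitivity and the orthogonality of the $\Pi_x$. □

In Section 5 we take $\mathcal I=\mathbb V$, so that $n=N^2$. Let $P_s$ be the permutation matrix of $a\mapsto a+s$, and put

$$T_{s,x}=P_s\otimes\Pi_x.$$

These matrices are symmetric and mutually orthogonal, with $\|T_{s,x}\|_F^2=N$. They commute with each other and with all translations of $\mathbb V\times\mathbb V$.

Consider $X=\sum\lambda(s,x)T_{s,x}$. We call $(s,x)$ a *cell*, $\{s\}\times\mathbb V$ an *entry line*, and $\mathbb V\times\{x\}$ a *spectral line*. The *symbols* of $X$ on these two lines are, respectively, the functions

$$\sum_x\lambda(s,x)\chi_x\qquad\text{and}\qquad\sum_s\lambda(s,x)\chi_s.$$

Since $P_s\chi_g=\chi_s(g)\chi_g$ and the $P_s$ have disjoint supports, we have the following rules.

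* The eigenvalues of $X$ are the values of its symbols on the spectral lines.
* The entries of $X$ are $1/N$ times the values of its symbols on the entry lines.

Thus, when $\tau=1/N=1/\sqrt n$, the conditions $\|X\|_2\le1$ and $\|X\|_\infty\le\tau$ have the same form. Each says that the symbols on one family of lines are bounded by $1$.

## 4. The upper bounds.

In this section $n,\tau$ and $\Omega$ are arbitrary, and $A^*$ minimizes $F$ with $\|A^*\|_F\le R$, where $R>0$. The first two estimates are standard [3, 9, 13]. We verify their constants and their cost in rounds.

Starting from $A^0=\Lambda^0=0$, consider

$$\begin{cases}B^{k+1}=\operatorname{argmin}_B\ \varphi(B)+\frac\beta2\|B-A^k+\Lambda^k/\beta\|_F^2,\\ A^{k+1}=\mathcal D_{1/\beta}(B^{k+1}+\Lambda^k/\beta),\\ \Lambda^{k+1}=\Lambda^k+\beta(B^{k+1}-A^{k+1}).\end{cases} \tag{4.1}$$

For (1.1) with $\delta=0$, this is ASALM started from zero, with $B^k=P_\Omega(C)-E^k-Z^k$ in the notation of [17]. With noise, it updates the sparse and noise variables jointly, as in [2].

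LEMMA 4.1. *Let $\beta=\sqrt n/R$ and $\bar B=\frac1t\sum_{k=1}^tB^k$. Then $\bar B\in\mathcal R_t$ and $F(\bar B)-F^*\le\sqrt nR/t$.*

*Proof.* Put $Q=A^k-\Lambda^k/\beta$. By (2.1), $B^{k+1}=Q+\tilde\Lambda/\beta$, where $\tilde\Lambda$ maximizes

$$\langle\Lambda,C-Q\rangle-\frac1{2\beta}\|\Lambda\|_F^2-\pi(\Lambda)$$

over $\mathbf B$. This maximizer is a scalar multiple of $P_\Omega(C-Q)$, clipped to $[-\tau,\tau]$. Hence each iteration takes one round.

The optimality conditions give $\Lambda^{k+1}\in\partial\|A^{k+1}\|_*$ and $-\Lambda^{k+1}-\beta(A^{k+1}-A^k)\in\partial\varphi(B^{k+1})$. For a fixed matrix $Y$, let

$$\Phi_k=\frac1{2\beta}\|Y-\Lambda^k\|_F^2+\frac\beta2\|A^k-A^*\|_F^2.$$

The two subgradient inequalities yield

$$\begin{aligned}&\varphi(B^{k+1})+\|A^{k+1}\|_*-F^*+\langle Y,B^{k+1}-A^{k+1}\rangle\\&\quad\le\langle Y-\Lambda^{k+1},B^{k+1}-A^{k+1}\rangle-\beta\langle A^{k+1}-A^k,B^{k+1}-A^*\rangle\\&\quad=\Phi_k-\Phi_{k+1}-\tfrac\beta2\|B^{k+1}-A^k\|_F^2.\end{aligned}$$

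Average over $0\le k<t$, and let $\bar A$ be the average of $A^1,\dots,A^t$. Choose $Y$ with $\|Y\|_2\le1$ and $\langle Y,\bar B-\bar A\rangle=\|\bar B-\bar A\|_*$. Convexity and the triangle inequality give

$$F(\bar B)-F^*\le\frac{\Phi_0}{t}\le\frac{n/\beta+\beta R^2}{2t}=\frac{\sqrt nR}t.\qquad\square$$

LEMMA 4.2. *If $\gamma<\infty$, then some $A\in\mathcal R_t$ satisfies $F(A)-F^*\le2\gamma R^2/(t+1)^2$, for each $t\ge1$.*

*Proof.* Let $\varphi_\mu$ be the function $\varphi$ of (1.2). It is a sum of Huber functions, so its gradient is computed entrywise and is $1/\mu$-Lipschitz. On $\mathbf B$ we have $\|\Lambda\|_F\le\tau n$, and therefore

$$\delta\|\Lambda\|_F=\inf_{\mu\ge\delta/(\tau n)}\Big(\frac\mu2\|\Lambda\|_F^2+\frac{\delta^2}{2\mu}\Big).$$

So the function $\varphi$ of (1.1) equals $\sup_{\mu\ge1/\gamma}\big(\varphi_\mu-\delta^2/(2\mu)\big)$.

In both models, $\varphi$ is thus a supremum of convex functions with $\gamma$-Lipschitz gradients. Let $m_Y$ be the supremum of their linearizations at $Y$. Then

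$$m_Y\le\varphi\le m_Y+\frac\gamma2\|\cdot-Y\|_F^2.$$

Let $Y^+$ minimize $\|X\|_*+m_Y(X)+\frac\gamma2\|X-Y\|_F^2$. Strong convexity gives, for all $X$,

$$F(Y^+)\le F(X)+\frac\gamma2\big(\|X-Y\|_F^2-\|X-Y^+\|_F^2\big).$$

This is the inequality of [3, Lemma 2.3]. From it and the convexity of $F$ alone, the proof of [3, Theorem 4.4] shows that $t$ steps $Y\mapsto Y^+$ with the FISTA extrapolation, started at zero, have error at most $2\gamma R^2/(t+1)^2$.

Finally, $Y^+=\mathcal D_{1/\gamma}(Y-\Gamma/\gamma)$ for some $\Gamma\in\partial m_Y(Y^+)$. All the linearizations have their slopes in the linear space $\operatorname{ent}\{P_\Omega(C-Y)\}$, so $\Gamma$ lies there too. Each step therefore takes one round. □

**Remark.** For (1.2) this is ordinary FISTA, with one SVD per iteration. For (1.1), the entrywise rule producing $\Gamma$ is defined implicitly, so the lemma uses the freedom to tailor rules to the instance.

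The next theorem also uses that freedom. Its counting argument is from [10]. Invariant subspaces containing optimal solutions are familiar in semidefinite programming [16].

THEOREM 4.3. *For every instance, $\mathcal R_{2n}$ contains a minimizer of $F$.*

*Proof.* The complexification of $\operatorname{alg}(\mathcal R_t)$ is a unital $*$-algebra. It is therefore a direct sum of full matrix algebras of orders $d_i$, with $\sum d_i\le n$. Assign to it the integer $\sum_i(2d_i-1)\in[1,2n-1]$.

Under a unital inclusion, the larger algebra has blocks of orders $d_j'=\sum_im_{ij}d_i$, where the nonnegative integer matrix $(m_{ij})$ has no zero row or column. Hence

$$\sum_j(2d_j'-1)=\sum_{i,j}m_{ij}(2d_i-1)+\sum_j\Big(\sum_im_{ij}-1\Big)\ge\sum_i(2d_i-1).$$

Equality requires $(m_{ij})$ to be a permutation matrix, in which case the algebras coincide. Thus $\operatorname{alg}(\mathcal R_t)=\operatorname{alg}(\mathcal R_{t+1})$ for some $t\le2n-2$, and $\mathcal R_{2n}$ contains every $\mathcal R_t$.

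By Lemma 4.1, the infimum of $F$ on this linear space is $F^*$. It is attained because $F$ is continuous and coercive. □

## 5. The lower bound for complete observations.

Throughout this section, $n=N^2$ is a power of four, $\tau=1/N$, all entries are observed, and $1\le t\le2^{-11}N$.

**5.1. Construction.** We build a chain that alternates between entry lines and spectral lines. The low-rank and sparse components cancel along the chain, except at a few sources.

Let $\mathbb F$ be the field with $m=N/16$ elements, let $\omega$ generate its multiplicative group, and put $L=m/4=N/64$. Take $\mathbb V=\mathbb F_2^4\times\mathbb F$. We call the two components of a vector its *tag* and its *field part*.

Let $\eta_1,\dots,\eta_4$ be a basis of $\mathbb F_2^4$, and let $\iota(k)=\lfloor k/2\rfloor\bmod2$. Define

$$v_k=(\eta_{1+\iota(k)},\omega^k),\qquad u_k=(\eta_{3+\iota(k)},\omega^k),\qquad d_k=v_{k-1}+v_{k+1}.$$

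The vectors $v_{-1},\dots,v_{L+1}$ are distinct. The field part of $d_k$ is $\kappa\omega^k$, where $\kappa=\omega+\omega^{-1}\ne0$. For $0\le k\le L$, put

$$S_k=\operatorname{span}\{v_{k-1},v_{k+1},u_k\},\qquad S_k^0=\operatorname{span}\{d_k,u_k\}.$$

The three generators of $S_k$ have independent tags. In particular, $v_{k\pm1}\notin S_k^0$.

LEMMA 5.1. *Let $k\ne l$ in $[0,L]$ have the same parity. Then $S_k\cap S_l=\{0,v_{(k+l)/2}\}$ if $|k-l|=2$, and $S_k\cap S_l=\{0\}$ otherwise.*

*Proof.* Suppose first that $k\equiv l\pmod4$. By comparison of tags, a common nonzero vector has the same coordinates in the two lists of generators. Its field part is then both $c\,\omega^{k-1}$ and $c\,\omega^{l-1}$, where $c$ is a nontrivial $\mathbb F_2$-combination of $1,\omega,\omega^2$. Since $\omega$ has degree at least three, $c\ne0$. This forces $k=l$, a contradiction.

Suppose next that $k\equiv l+2\pmod4$. The tags show that a common vector involves neither $u_k$ nor $u_l$. Also $d_k\ne d_l$. The only remaining possibility is $v_{k\pm1}=v_{l\pm1}$, which requires equal subscripts. □

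For $0\le k\le L$, let *line $k$* be the entry line $\{v_k\}\times\mathbb V$ if $k$ is even, and the spectral line $\mathbb V\times\{v_k\}$ if $k$ is odd. Write $T^k(y)$ for $T_{v_k,y}$ in the first case and $T_{y,v_k}$ in the second. Define

$$G_k=T^k(u_k)+T^k(u_k+d_k),\qquad H_k=T^k(v_{k+1})=T^{k+1}(v_k).$$

The *links* $H_0,\dots,H_{L-1}$ sit at the crossings of consecutive lines. By Lemma 5.1, a line that crosses line $k$ at a cell of $G_k$ contains no link and no other cell of any $G_l$.

Let $\ell$ be the power of two with $6t\le\ell<12t$. Then $2\ell\le L$, so $2\ell$ divides $L$. Call $k$ a *source* if $2\ell$ divides $k$, and let $\Delta(k)$ be the distance from $k$ to the nearest source. The *depth* of $H_k$ is

$$\rho_k=\min\{\Delta(k),\Delta(k+1)\}.$$

Each depth $0,\dots,\ell-1$ occurs $L/\ell$ times.

With all three sums restricted to non-sources in $[0,L]$, set

$$A_0=\sum_{k\text{ odd}}(2G_k+H_{k-1}+H_k),\quad E_0=\sum_{k\text{ even}}(2G_k-H_{k-1}-H_k),\quad\Lambda_0=\frac12\sum_kG_k.$$

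Orthogonality and cancellation of the links give

$$\|A_0\|_F^2=5NL,\qquad\|\Lambda_0\|_F^2\ge\frac{NL}4=\frac n{256},\qquad A_0+E_0=4\Lambda_0+\sum_{\rho_k=0}H_k. \tag{5.1}$$

Given $R>0$, let $\sigma=R/\sqrt{5NL}$. The instance is

$$A^*=\sigma A_0,\qquad E^*=\sigma E_0,\qquad C=A^*+E^*+\mu\Lambda_0. \tag{5.2}$$

For (1.2), $\mu$ is the parameter of the model. For (1.1), we put $\mu=\delta/\|\Lambda_0\|_F$, which is zero in the noiseless case.

**5.2. Exact recovery.** We first check that the convex model succeeds on (5.2).

LEMMA 5.2. *The pair $(A^*,E^*)$ is the unique solution of the model. The matrix $E^*$ has at most $n/256$ nonzero entries in each row and column. The matrix $A^*$ has rank $r=n/256$ and nonzero singular values $2\sigma$ and $6\sigma$. Its compact SVD $U\Sigma V^T$ satisfies*

$$\|U^Te_i\|^2=\|V^Te_i\|^2=\frac rn\quad\text{for all }i,\qquad\|UV^T\|_\infty=\frac{8\sqrt r}n.$$

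*Proof.* On a non-source line $k$, the symbol of $\Lambda_0$ is $\frac12\chi_{u_k}(1+\chi_{d_k})$. The symbol of $A_0$ for odd $k$, and of $E_0$ for even $k$, is

$$(2\chi_{u_k}\pm\chi_{v_{k-1}})(1+\chi_{d_k}).$$

This function vanishes on half of $\mathbb V$ and takes both absolute values $2$ and $6$ on the other half. Its sign is the symbol of $\Lambda_0$. On every other line, the symbol of $\Lambda_0$ has absolute value at most $1/2$.

It follows that $\|\Lambda_0\|_2\le1$, $\Lambda_0\in\mathbf B$, and (2.2) holds. Moreover, the singular subspace of $\Lambda_0$ for the value $1$ is the column space of $A^*$, namely

$$\mathcal U=\bigoplus_{k\text{ odd}}\operatorname{range}(I+P_{d_k})\otimes\chi_{v_k}.$$

The entries of $\Lambda_0$ have absolute value $\tau$ exactly on the support of $E^*$.

The symbols give the singular values, the rank $(L/2)(N/2)=n/256$ and the sparsity bound. The projection onto $\mathcal U$ commutes with translations, so its diagonal is constant. Also $UV^T=\frac12\sum_{k\text{ odd}}G_k$, whose largest absolute entry is $1/(2N)=8\sqrt r/n$.

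It remains to prove uniqueness. Let $(A,E)$ be another solution. By Lemma 2.3, the nonzero matrix $A-A^*=E^*-E$ has its columns in $\mathcal U$ and is supported on the support of $E^*$. Translating a nonzero column, we obtain $0\ne w\in\mathcal U$ supported on

$$\{(v_l,g):\ l\text{ an even non-source},\ \chi_{d_l}(g)=1\}.$$

Write $w=\sum h(s,x)\,e_s\otimes\chi_x$. Whenever $h(s,x)\ne0$, the two properties of $w$ imply that:

* $x=v_k$ for an odd $k\in[0,L]$, and $h(s+d_k,x)=h(s,x)$;
* $s=v_l$ for an even $l\in[0,L]$, and $h(s,x+d_l)=h(s,x)$.

Start at a cell where $h\ne0$ and apply these two moves alternately. Let $z_0,z_1$ be the field parts of its coordinates, and let $z_2,z_3,\dots$ be the field parts of the successively changed coordinates. Then all $z_j$ belong to $\{1,\omega,\dots,\omega^L\}$, and

$$z_{j+1}=z_{j-1}+\kappa z_j.$$

The characteristic roots are $\omega$ and $\omega^{-1}$. Thus $z_j=\alpha\omega^j+\alpha'\omega^{-j}$ with $(\alpha,\alpha')\ne(0,0)$.

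For each $z$, the equation $\alpha\xi^2+z\xi+\alpha'=0$ has at most two roots $\xi$. Hence the sequence takes at least $(m-1)/2$ different values. This exceeds $L+1=m/4+1$, a contradiction. □

**5.3. Propagation along the chain.** We next show that one round reveals at most two new links on each side of a source.

LEMMA 5.3. *If $A\in\mathcal R_t$ and $\rho_k>2t$, then $\langle A,H_k\rangle=0$.*

*Proof.* For $j\ge0$, let $K(j)$ consist of all cells with a zero coordinate, together with the following positions on each line $k\in[0,L]$:

$$S_k\ \text{ if }\Delta(k)\le j,\qquad S_k^0\ \text{ if }\Delta(k)>j.$$

Let $\mathcal M_j=\mathcal M(\{(a,b,x):(a+b,x)\in K(j)\})$. These spaces increase with $j$.

Suppose that $j$ is even. We claim that $K(j)$ meets each entry line $\{s\}\times\mathbb V$ in a subspace. There are three cases.

* If $s=0$, the intersection is $\mathbb V$.
* If $s\ne0$ and the line is not one of the numbered lines, then $s$ lies in at most one $S_l$ with $l$ odd, by Lemma 5.1. The intersection is $\{0\}$ or $\{0,v_l\}$.
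* On an even line $k$, Lemma 5.1 shows that the odd lines can contribute only the positions $v_l$ with $l=k\pm1$ and $\Delta(l)\le j$. If one does, then $\Delta(l)\le j-1$, because $\Delta(l)$ is odd. Hence $\Delta(k)\le j$, and line $k$ already carries $S_k$, which contains $v_l$.

This proves the claim. With the parities exchanged, the same argument shows that for odd $j$ the set $K(j)$ meets each spectral line in a subspace.

By Lemma 3.1, $\mathcal M_j$ is closed under $\operatorname{ent}$ for even $j$ and under $\operatorname{alg}$ for odd $j$. By (5.1), $\mathcal M_0$ contains $C$. It also contains $I$ and $\mathbf 1_\Omega$. Induction gives $\mathcal R_t\subseteq\mathcal M_{2t}$. Finally, the cell of $H_k$ belongs to $K(2t)$ only if $\rho_k\le2t$. □

LEMMA 5.4. *For the instance (5.2), every $A\in\mathcal R_t$ satisfies*

$$\|A-A^*\|_F\ge\frac R{\sqrt{10}},\qquad F(A)-F^*\ge\min\Big\{\frac{\sqrt nR}{860\,t},\ \frac{R^2}{1440\,\mu t^2}\Big\},$$

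*where a fraction with denominator zero is read as $\infty$.*

*Proof.* Since $2t+1\le\ell/2$, at least half of the links have depth greater than $2t$. Each has coefficient $\sigma$ in $A^*$ and is orthogonal to $A$. Hence

$$\|A-A^*\|_F^2\ge\sigma^2NL/2=R^2/10.$$

For $0\le\theta\le1/2$, define

$$W=\sum_{k=0}^{L-1}(-1)^{\rho_k}H_k,\quad W'=\sum_{\rho_k<\ell-1}(-1)^{\rho_k}H_k,\quad\Lambda=\Lambda_0+\theta W,\quad\Lambda'=\Lambda_0+\theta W'.$$

On a line with $0<\Delta(k)<\ell$, the two links have opposite signs in $W$. The symbol of $\Lambda$ there is

$$\tfrac12\chi_{u_k}(1+\chi_{d_k})\pm\theta\chi_{v_{k-1}}(1-\chi_{d_k}),$$

which has absolute value $1$ or $2\theta$ at each point. Since $\ell$ is even, this covers all odd lines. The other spectral lines contain no links, so $\|\Lambda\|_2\le1$.

On the even lines with $0<\Delta(k)<\ell$, the matrix $\Lambda'$ has the same symbol as $\Lambda$. On a source line its symbol is bounded by $2\theta$. On every other entry line, including those with $\Delta(k)=\ell$, it agrees with $\Lambda_0$. Thus $\Lambda'\in\mathbf B$.

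The difference $\Lambda-\Lambda'$ involves only links of depth $\ell-1>2t$. Lemmas 5.3 and 2.2 therefore give $F(A)\ge J(\Lambda')$.

By (5.1) and (5.2),

$$\langle W',\Lambda_0\rangle=0,\qquad\langle W',C\rangle=\frac{\sigma NL}\ell,\qquad\|W'\|_F^2\le NL.$$

In both models it follows that $\pi(\Lambda')-\pi(\Lambda_0)\le\mu\theta^2NL/2$. For (1.1), this uses $\sqrt{a^2+b}-a\le b/(2a)$ and the definition of $\mu$. Since $F^*=J(\Lambda_0)$, we obtain

$$F(A)-F^*\ge NL\Big(\frac{\sigma\theta}\ell-\frac{\mu\theta^2}2\Big).$$

Choose $\theta=\min\{1/2,\sigma/(\mu\ell)\}$. The right side is then at least

$$\frac{NL\sigma\theta}{2\ell}=\min\Big\{\frac{R\sqrt{NL/5}}{4\ell},\ \frac{R^2}{10\mu\ell^2}\Big\}.$$

Substituting $NL=n/64$ and $\ell<12t$ completes the proof. □

**5.4. The optimal rate.** Fix one of the two models and its noise parameter. Define

$$\mathcal E_t(R)=\sup_{(C,\Omega)}\ \min_{A\in\mathcal R_t}\big(F(A)-F^*\big),$$

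where the supremum runs over $n\times n$ instances for which $F$ has a minimizer of Frobenius norm at most $R$. The preceding lemmas determine this quantity up to a constant.

THEOREM 5.5. *Let $n$ be a power of four, $\tau=1/\sqrt n$, $R>0$ and $1\le t\le2^{-11}\sqrt n$. For (1.1) with any $\delta\ge0$, and for (1.2) with any $\mu>0$,*

$$2^{-15}\min\Big\{\frac{\sqrt nR}t,\frac{\gamma R^2}{t^2}\Big\}\ \le\ \mathcal E_t(R)\ \le\ 2\min\Big\{\frac{\sqrt nR}t,\frac{\gamma R^2}{t^2}\Big\}.$$

*The lower bound holds on a fully observed instance with the properties in Lemma 5.2. On that instance, every spectral-entrywise method with $t$ rounds has $\|A-A^*\|_F\ge\|A^*\|_F/\sqrt{10}$.*

*Proof.* Lemmas 4.1 and 4.2 give the upper bound. For the lower bound, apply Lemma 5.4. In (1.2) we have $1/\mu=\gamma$. In (1.1), formula (5.1) gives $1/\mu\ge\sqrt n/(16\delta)=\gamma/16$. Finally, $16\cdot1440<2^{15}$. □

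**Remark.** For $\delta=0$, the upper bound is attained by averaged ASALM with the fixed penalty $\beta=\sqrt n/R$ and one SVD per iteration. In the range of the theorem, adaptive penalties, extrapolation, other thresholding rules and parallel SVDs can together improve its worst-case error by at most a constant factor.

## 6. Extension to incomplete observations.

The chain of Section 5 has length of order $\sqrt n$. We now give up translation invariance and build a chain whose length is proportional to the rank. In this section the model is (1.1) with $\delta=0$, the order is $n=|\mathcal I|N$, and $\tau\ge1/N$.

**6.1. Construction.** A *layout* of length $L$ consists of six-element sets

$$Q_j=\{a_{j-1},a_j,a_{j+1},p_j,q_j,q_j'\}\subseteq\mathcal I\qquad(1\le j\le L)$$

and vectors $x_1,\dots,x_L\in\mathbb V$. We give $Q_j$ the label $x_j$. For $1\le j<L$, we give the pair $\{a_j,a_{j+1}\}$ the label $y_j=x_j+x_{j+1}$. Two conditions are required.

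* **(L1)** $Q_j\cap Q_{j+1}=\{a_j,a_{j+1}\}$, and $|Q_j\cap Q_k|\le1$ if $|j-k|\ge2$.
* **(L2)** All labels are nonzero, and two labelled sets that intersect have different labels.

LEMMA 6.1. *A layout exists in each of the following cases:*

*(a) $N\ge8$ and $|\mathcal I|=4L+2$, with all indices $a_j,p_j,q_j,q_j'$ distinct;*

*(b) $|\mathcal I|=N\ge512$ and $L=N^2/2048$.*

*Proof.* In case (a), let $x_j$ run periodically through three independent vectors.

In case (b), begin with distinct $a_0,a_1$. At step $j$, choose $a_{j+1},p_j,q_j,q_j'$ one at a time. Each must:

* differ from the indices already placed in $Q_j$;
* share no earlier $Q_k$ with any of those indices;
* belong to at most $N/64-3$ earlier sets $Q_k$.

One choice places an index in at most three sets, so no index ever belongs to more than $N/64$ sets. The first two requirements therefore exclude at most $30N/64$ indices. The third excludes at most $6L/(N/128)=3N/8$. The total is less than $N$, so a choice is always possible. The only pair in $Q_j$ that occurred earlier is $\{a_{j-1},a_j\}$, which first occurred in $Q_{j-1}$. This gives (L1).

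Now choose $x_1,x_2,\dots$ in order. Each index lies in at most $N/32$ labelled sets. At step $j$, the condition on $x_j$ excludes at most $6N/32+1$ values. The condition on $y_{j-1}$ excludes at most $2N/32+1$ more. Also $y_{j-1}\ne x_j$ holds automatically. Hence (L2) can be met. □

Fix a layout, and write $[a,b]=e_ae_b^T+e_be_a^T$. Define

$$\begin{aligned}G_j&=\big([a_j,q_j]+[a_j,q_j']+[p_j,a_{j-1}]+[p_j,a_{j+1}]\big)\otimes\Pi_{x_j},\\ D_j&=\big([a_j,a_{j-1}]+[a_j,a_{j+1}]+[p_j,q_j]+[p_j,q_j']\big)\otimes\Pi_{x_j},\end{aligned}$$

and put

$$C=A^*=\sum_{j=1}^L(2G_j+D_j),\qquad\Lambda_0=\frac1{\sqrt2}\sum_{j=1}^LG_j.$$

We use an unordered pair $\{a,b\}$ to refer to both blocks $(a,b)$ and $(b,a)$. The missing entries are:

* all entries of the blocks $\{p_j,q_j\}$, $\{p_j,q_j'\}$ and $\{a_L,a_{L+1}\}$;
* for $1\le j<L$, the entries $(g,g')$ of the blocks $\{a_j,a_{j+1}\}$ with $\chi_{y_j}(g+g')=1$.

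On a block of the second kind, $A^*$ equals $\Pi_{x_j}+\Pi_{x_{j+1}}$, which vanishes at the observed entries. The difference $\Pi_{x_j}-\Pi_{x_{j+1}}$ vanishes at the missing entries. By (L1),

$$P_\Omega(C)=2\sum_jG_j+[a_0,a_1]\otimes\Pi_{x_1}. \tag{6.1}$$

Let $f_{j,1},\dots,f_{j,5}$ be the tensor products with $\chi_{x_j}/\sqrt N$ of

$$e_{a_j},\quad e_{p_j},\quad\frac{e_{q_j}+e_{q_j'}}{\sqrt2},\quad\frac{e_{a_{j-1}}+e_{a_{j+1}}}{\sqrt2},\quad\frac{e_{a_{j-1}}-e_{a_{j+1}}}{\sqrt2}.$$

By (L2), these $5L$ vectors are orthonormal. On the span of $f_{j,1},\dots,f_{j,4}$,

$$A^*=\sqrt2\begin{pmatrix}0&M\\M&0\end{pmatrix},\qquad\Lambda_0=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad M=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

Thus $A^*$ has rank $r=4L$ and condition number $3$, with $\|A^*\|_F^2=40L$ and $\|A^*\|_*=\sqrt8\,r$.

By (L1), $\Lambda_0$ is supported on $\Omega$ and $\|\Lambda_0\|_\infty=1/(\sqrt2N)<\tau$. Lemma 2.3 shows that $(A^*,0)$ is optimal, so $F^*=\sqrt8\,r$. It also shows that every minimizer of $F$ agrees with $A^*$ on $\Omega$.

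**6.2. The number of rounds.** The *chain coefficients of level $j$* of a matrix $A$ are the four numbers

$$\langle A,e_ae_b^T\otimes\Pi_{x_j}\rangle\qquad\text{with }\{a,b\}=\{a_j,a_{j\pm1}\}.$$

LEMMA 6.2. *All chain coefficients of every minimizer of $F$ equal $1$. If $A\in\mathcal R_t$ with $0\le t<L$, then all its chain coefficients of levels greater than $t$ vanish, except possibly the two of level $t+1$ on $\{a_t,a_{t+1}\}$.*

*Proof.* Let $A$ be a minimizer. Its two coefficients on $\{a_0,a_1\}$ equal $1$, because those blocks are observed. By Lemma 2.3, $Af_{j,5}=A^Tf_{j,5}=0$. This carries the value $1$ from $\{a_{j-1},a_j\}$ to $\{a_j,a_{j+1}\}$ within level $j$.

On either block $\{a_j,a_{j+1}\}$ with $1\le j<L$, the matrix $\Pi_{x_j}-\Pi_{x_{j+1}}$ is supported on observed entries, where $A$ vanishes. This carries the value from level $j$ to level $j+1$. The first assertion follows by induction.

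For the second, let $K_t$ consist of the triples $(a,b,x)$ for which at least one of the following holds:

* $a=b$ or $x=0$;
* $x=y_j$ and $\{a,b\}=\{a_j,a_{j+1}\}$;
* $x=x_j$ with $j\le t$, and $a,b\in Q_j$;
* $x=x_j$ with $j>t$, and $a,b$ both lie in $\{a_j,q_j,q_j'\}$ or both lie in $\{p_j,a_{j-1},a_{j+1}\}$.

By (L2), each $x$ determines an equivalence relation. So $\mathcal M(K_t)$ is closed under $\operatorname{alg}$.

Let $K_t^+$ be $K_t$ together with $(a_t,a_{t+1},x_{t+1})$ and $(a_{t+1},a_t,x_{t+1})$. Then $K_t^+\subseteq K_{t+1}$. In $K_t^+$, a labelled pair $\{a_j,a_{j+1}\}$ carries $\{0,x_j,x_{j+1},y_j\}$ if $j\le t$, and $\{0,y_j\}$ otherwise. By (L1), any other pair of distinct indices carries at most one nonzero vector. Hence $\mathcal M(K_t^+)$ is closed under $\operatorname{ent}$.

By (6.1) and the definition of $\Omega$, the space $\mathcal M(K_0^+)$ contains $I$, $\mathbf 1_\Omega$ and $P_\Omega(C)$. Induction gives $\mathcal R_t\subseteq\mathcal M(K_t^+)$, which proves the assertion. □

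THEOREM 6.3. *Consider (1.1) with $\delta=0$ in either of the following cases:*

*(a) $r$ is a positive multiple of four, $n=(r+2)N$ for a power of two $N\ge8$, and $\tau\ge(r+2)/n$;*

*(b) $n\ge2^{18}$ is a power of four, $r=n/512$, and $\tau\ge1/\sqrt n$.*

*There is an instance with a solution $(A^*,0)$, where $A^*$ has rank $r$ and condition number $3$, with the following property. For $t<r/8$, every $A\in\mathcal R_t$ and every minimizer $\hat A$ of $F$ satisfy*

$$\|A-\hat A\|_F\ge\frac15\|A^*\|_F,\qquad F(A)\ge\Big(1+\frac1{9r^2}\Big)F^*.$$

*In case (a), the solution is unique, its leverage scores are at most $3r/n$, and at most a fraction $2/r$ of each row and column is missing.*

*Proof.* Use the corresponding layout from Lemma 6.1, with $L=r/4$. Since $t<L/2$, Lemma 6.2 gives at least $4(L-t)-2\ge2L$ chain coefficients that are $0$ for $A$ and $1$ for $\hat A$. Thus

$$\|A-\hat A\|_F^2\ge2L=\|A^*\|_F^2/20.$$

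For the objective, put

$$W=\sum_{j=1}^L\big([a_j,a_{j-1}]-[a_j,a_{j+1}]\big)\otimes\Pi_{x_j}=\sqrt2\sum_{j=1}^L\big(f_{j,1}f_{j,5}^T+f_{j,5}f_{j,1}^T\big).$$

The second expression shows that $\|\Lambda_0+\theta W\|_2=\sqrt{1+2\theta^2}$. Removing the term on $\{a_L,a_{L+1}\}$ leaves

$$W'=[a_0,a_1]\otimes\Pi_{x_1}+\sum_{j=1}^{L-1}[a_j,a_{j+1}]\otimes(\Pi_{x_{j+1}}-\Pi_{x_j}).$$

This matrix is supported on $\Omega$, on blocks where $\Lambda_0$ vanishes. It satisfies $\|W'\|_\infty\le2/N$ and $\langle W',C\rangle=2$. By Lemma 6.2, $\langle W-W',A\rangle=0$.

Take $\theta=1/F^*<1/2$. Apply Lemma 2.2 to $\Lambda_0+\theta W$ and $\Lambda_0+\theta W'$, both divided by $\sqrt{1+2\theta^2}$. This gives

$$F(A)\ge\frac{F^*+2\theta}{\sqrt{1+2\theta^2}}=F^*\sqrt{1+\frac1{4r^2}}\ge\Big(1+\frac1{9r^2}\Big)F^*.$$

It remains to prove the additional claims in case (a). Each row and column has at most $2N\le2n/r$ missing entries. The projection onto the span of the $f_{j,i}$ with $i\le4$ has diagonal entries at most $2/N\le3r/n$.

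For uniqueness, let $X=\hat A-A^*$. By Lemma 2.3, $X=\sum h(f,f')ff'^T$, where $f,f'$ range over the $f_{j,i}$ with $i\le4$. The same lemma shows that $\Lambda_0X$ is symmetric, which means

$$h(f,f')=h(\Lambda_0f',\Lambda_0f). \tag{6.2}$$

Each $e_a\otimes\chi_x$ occurs in at most one of these vectors. Hence $h(f,f')=0$ whenever a fully observed block joins an index of $f$ to an index of $f'$.

All indices are distinct in case (a). Therefore, in either order, $f_{j,2}$ can have a nonzero coefficient only with $f_{j,3}$, and $f_{j,3}$ only with $f_{j,2}$. The matrix $\Lambda_0$ exchanges $f_{j,1}$ with $f_{j,3}$, and $f_{j,2}$ with $f_{j,4}$. By (6.2), the only coefficients that can be nonzero are thus

$$h(f_{j,1},f_{j,4})=h(f_{j,2},f_{j,3}),\qquad h(f_{j,4},f_{j,1})=h(f_{j,3},f_{j,2}).$$

The left sides vanish because $\hat A$ and $A^*$ have the same chain coefficients. Hence $X=0$. □

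**Remark.** Case (a) includes the customary weight $\tau=1/\sqrt n$ whenever $(r+2)^2\le n$. Case (b) and Theorem 4.3 show that, for the stated $n$ and $\tau$, the worst-case number of rounds needed to reach a minimizer has the exact order $n$. Every solution has $E=0$, so the distance bound also applies to nuclear norm matrix completion.

## 7. Conclusions.

We have determined, up to an absolute constant, the worst-case accuracy that spectral-entrywise methods can reach on the recovery models of Tao and Yuan. The result holds at every noise level, for $\tau=1/\sqrt n$, $n$ a power of four and $t\le2^{-11}\sqrt n$. For noiseless data, their ASALM with a suitable fixed penalty and averaging already has the optimal order. Exact recoverability, incoherence and good conditioning do not remove the obstruction. With missing entries, the number of rounds can grow linearly with the rank, up to the largest possible order $n$.

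Two questions remain open here. One is the optimal error for $\sqrt n\ll t\ll n$. The other is whether random sketches, or other operations that break symmetry, can improve the rate at comparable cost.
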